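# A SHORT CONVERGENCE PROOF FOR THE FORWARD-BACKWARD MULTI-OBJECTIVE ACTOR-CRITIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This work gives a short proof of the convergence guarantee of the Forward-Backward Multi-Objective Actor-Critic (FB-MOAC). After $K$ updates, the rate is $\mathcal O(1/K)$ for strongly convex smooth losses and $\mathcal O(1/\sqrt K)$ for smooth losses. The proof rests on one descent inequality that holds for all weighted sums of the losses at once. Minimizing it over the weights gives the first rate, and summing it for one loss gives the second. The argument needs neither a formula for the actor's weights nor a Pareto-optimal point that dominates the iterates.

## 1 INTRODUCTION

In multi-objective reinforcement learning, one policy has to serve several competing rewards. The manuscript *Multi-Objective Reinforcement Learning for Forward-Backward Markov Decision Processes* (Anonymous), cited below as [FB], treats problems in which some rewards depend on a state that evolves backward in time. Its main theorem, announced in its Section 4.1 and detailed in its Theorems C.1–C.3, is that FB-MOAC attains the two rates above.

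The obstacle to a short proof is that the actor reweights the losses at every step, so it does not perform gradient descent on a fixed function. In the strongly convex case, [FB] handles this by assuming that one Pareto-optimal point dominates every random iterate. In the smooth case, it first proves that every expected loss is monotone, using an inverse Gram matrix and a learning rate constrained by that inverse.

Neither device is needed. One actor step gives *every* weighted sum of the losses the same guaranteed progress in expectation. The smallest optimality gap among these sums inherits that progress, and the textbook single-objective argument then applies. The contributions are as follows.

(1) We derive both rates from one inequality (Lemma 4.1), without invoking any lemma of [FB] or any outside convergence theorem.

(2) We obtain the $\mathcal O(1/K)$ rate without the domination hypothesis or the Gram-matrix condition.

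(3) We recover the explicit bounds of Theorems C.1–C.3 from the same inequality. Two of these bounds contain slips as printed. Section 5 lists the corrections, and Appendix C shows that each is needed.

The ingredients are classical. The closest argument is the deterministic analysis of Tanabe et al. (2023), and Appendix A gives detailed credit.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbf 1$ is the all-ones vector, and $e_j$ is the $j$-th unit vector. The probability simplex in $\mathbb R^r$ is $\Lambda$. For losses $J=(J_1,\dots,J_r)$ on $\mathbb R^n$ and $\lambda\in\Lambda$, we write $J_\lambda=\sum_j\lambda_jJ_j$. Vector inequalities are componentwise.

## 2 PRELIMINARIES

### 2.1 Pareto Optimality

A point $\theta'$ *dominates* $\theta$ if $J(\theta')\le J(\theta)$ and $J(\theta')\ne J(\theta)$. The undominated points are *Pareto optimal*, and they form the set $\mathcal P$. A point is *Pareto stationary* if $\min_{\lambda\in\Lambda}\|\nabla J_\lambda(\theta)\|=0$. This is the property that [FB] calls local Pareto optimality.

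### 2.2 Forward-Backward Markov Decision Process

In a forward-backward Markov decision process, one action sequence drives two chains. The first runs forward from a given initial state, and the second runs backward from a given final state. Actions are drawn from a policy $\pi_\theta$ with $\theta\in\mathbb R^n$. Each reward component of either chain has an expected loss. The analysis treats the two kinds alike, so we list them together as $J_1,\dots,J_r$.

## 3 FORWARD-BACKWARD MULTI-OBJECTIVE RL ALGORITHM

Let $G^i=[\nabla J_1(\theta^i),\dots,\nabla J_r(\theta^i)]$. At iteration $i$, FB-MOAC uses one episode and its forward and backward critics to form an estimate $\hat G^i$ of $G^i$. The actor update, Eqs. (15)–(16) of [FB], is

$$\theta^{i+1}=\theta^i-\mu_i\hat G^i\beta^i,\qquad \beta^i\in\operatorname*{argmin}_{\lambda\in\Lambda}\|G^i\lambda\|^2. \tag{1}$$

Ties are broken by a measurable function of $\theta^i$. We put $q^i=G^i\beta^i$, so that $\|q^i\|^2$ measures Pareto stationarity.

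As in the theorems of [FB], the weights come from the expected gradients. The Monte Carlo approximation of these weights used in its experiments is not analyzed there or here.

## 4 CONVERGENCE ANALYSIS

Let $\mathbb E_i$ denote integration with respect to the conditional law given $\theta^i$. The assumptions are those of [FB], with the same numbers.

**Assumption 1:** The estimates are unbiased: $\mathbb E_i\hat G^i=G^i$. This is the form in which [FB] uses its assumption of unbiased critics.

**Assumption 2.1:** Every $J_j$ is $\gamma$-strongly convex, with $\gamma>0$. In the notation of [FB], $\gamma=\min\{\gamma_f,\gamma_b\}$.

**Assumption 2.2:** Every $\nabla J_j$ is $L$-Lipschitz. In the notation of [FB], $L=\max\{L_f,L_b\}$.

**Assumption 3:** There is a matrix $B\succeq0$ with $\mathbb E_i\{\hat G^{i\top}\hat G^i\}-G^{i\top}G^i\preceq B$. We put $\sigma^2=\|B\|$.

Assumptions 1, 2.2 and 3 hold throughout, while Assumption 2.1 is used only where stated. The learning rates are deterministic with $0<\mu_i\le1/L$, and $\mathbb E\|\theta^1\|^2<\infty$.

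Since $\beta^i$ is determined by $\theta^i$ and $\|\beta^i\|\le1$, the step $d^i=\theta^{i+1}-\theta^i$ satisfies

$$\mathbb E_i\,d^i=-\mu_iq^i,\qquad \mathbb E_i\|d^i\|^2\le\mu_i^2\big(\|q^i\|^2+\sigma^2\big). \tag{2}$$

The gradients grow at most linearly, so (2) shows inductively that all iterates are square integrable. All expectations below are therefore finite.

**Lemma 4.1.** *Put $\eta_i=\mu_i(1-L\mu_i/2)$, so that $\eta_i\ge\mu_i/2$. Then, simultaneously for all $\lambda\in\Lambda$,*

$$\mathbb E_i\,J_\lambda(\theta^{i+1})\le J_\lambda(\theta^i)-\eta_i\|q^i\|^2+\tfrac L2\sigma^2\mu_i^2. \tag{3}$$

*Proof.* Let $g=\nabla J_\lambda(\theta^i)$. By the choice of $\beta^i$, the function $t\mapsto\|q^i+t(g-q^i)\|^2$ on $[0,1]$ is smallest at $0$. Its derivative there is nonnegative, so $\langle g,q^i\rangle\ge\|q^i\|^2$. Smoothness gives

$$J_\lambda(\theta^{i+1})\le J_\lambda(\theta^i)+\langle g,d^i\rangle+\tfrac L2\|d^i\|^2.$$

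Apply $\mathbb E_i$ and use (2). □

**Corollary 4.1.** *If $L\sigma^2\mu_i\le\mathbb E\|q^i\|^2$, then $\mathbb EJ_j(\theta^{i+1})\le\mathbb EJ_j(\theta^i)$ for every $j$.*

*Proof.* Take expectations in (3) with $\lambda=e_j$. □

**Remarks.** Theorems C.1 and C.3 of [FB] require $L\sigma^2\mu_i\le(\mathbf 1^\top H^{-1}\mathbf 1)^{-1}$, in expectation and pointwise respectively, where $H=G^{i\top}G^i$. Either rule implies the condition of Corollary 4.1, because Cauchy–Schwarz gives $1=(\mathbf 1^\top\beta^i)^2\le(\mathbf 1^\top H^{-1}\mathbf 1)\|q^i\|^2$.

### 4.1 The Strongly Convex and Smooth Case

Under Assumption 2.1, all $\lambda\in\Lambda$ and $x,y\in\mathbb R^n$ satisfy

$$J_\lambda(y)\ge J_\lambda(x)+\langle\nabla J_\lambda(x),y-x\rangle+\tfrac\gamma2\|y-x\|^2. \tag{4}$$

Each $J_\lambda$ has a unique minimizer $\theta_\lambda$. It is Pareto optimal, since a point dominating it would be a second minimizer. Define the smallest optimality gap

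$$U(\theta)=\inf_{\lambda\in\Lambda}\big\{J_\lambda(\theta)-J_\lambda(\theta_\lambda)\big\}\ge0 .$$

This function is continuous, because $|U(x)-U(y)|\le\max_j|J_j(x)-J_j(y)|$.

**Theorem 4.1.** *Under Assumption 2.1,*

$$\mathbb E_i\,U(\theta^{i+1})\le(1-\gamma\mu_i)\,U(\theta^i)+\tfrac L2\sigma^2\mu_i^2. \tag{5}$$

*Moreover, for every $\theta$ and every $\theta^*$ with $J(\theta^*)\le J(\theta)$,*

$$\operatorname{dist}(\theta,\mathcal P)^2\le\tfrac2\gamma U(\theta),\qquad\|\theta-\theta^*\|^2\le\tfrac8\gamma U(\theta). \tag{6}$$

*Proof.* Subtract $J_\lambda(\theta_\lambda)$ from both sides of (3). The left side is then at least $\mathbb E_iU(\theta^{i+1})$. Taking the infimum over $\lambda$ on the right gives

$$\mathbb E_iU(\theta^{i+1})\le U(\theta^i)-\tfrac{\mu_i}2\|q^i\|^2+\tfrac L2\sigma^2\mu_i^2 .$$

Minimizing both sides of (4) over $y$, with $\lambda=\beta^i$ and $x=\theta^i$, gives

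$$U(\theta^i)\le J_{\beta^i}(\theta^i)-J_{\beta^i}(\theta_{\beta^i})\le\|q^i\|^2/(2\gamma).$$

These two inequalities prove (5).

By (4) with $x=\theta_\lambda$, both $\theta$ and $\theta^*$ lie within distance $\sqrt{2(J_\lambda(\theta)-J_\lambda(\theta_\lambda))/\gamma}$ of $\theta_\lambda\in\mathcal P$. The triangle inequality and the infimum over $\lambda$ give (6). □

**Corollary 4.2.** *Under Assumption 2.1, the following hold.*

*(a) If $\mu_i=c/(i+i_0)$ with $c>1/\gamma$ and $i_0\ge cL-1$, then $\mathbb EU(\theta^K)=\mathcal O(1/K)$.*

*(b) If $\mu_i\to0$ and $\sum_i\mu_i=\infty$, then $\mathbb EU(\theta^K)\to0$.*

*By (6), both conclusions hold for $\mathbb E\operatorname{dist}(\theta^K,\mathcal P)^2$. They also hold for $\mathbb E\|\theta^K-\theta^*\|^2$ whenever $\theta^*$, which may be random, dominates the iterates.*

*Proof.* Put $u_i=\mathbb EU(\theta^i)$ and $b=L\sigma^2/2$. Then $u_{i+1}\le(1-\gamma\mu_i)u_i+b\mu_i^2$, and $\gamma\mu_i\le\gamma/L\le1$.

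(a) Let $C=\max\{u_1/\mu_1,\ b/(\gamma-1/c)\}$. The bound $u_i\le C\mu_i$ holds for $i=1$. If it holds for $i$, then

$$u_{i+1}\le C\mu_i-(C\gamma-b)\mu_i^2\le C\mu_i(1-\mu_i/c)\le\frac{C\mu_i}{1+\mu_i/c}=C\mu_{i+1}.$$

(b) Fix $\epsilon>0$. Once $b\mu_i\le\gamma\epsilon$, we have $u_{i+1}-\epsilon\le(1-\gamma\mu_i)(u_i-\epsilon)$. The product of these factors tends to zero, so $\limsup_i u_i\le\epsilon$. □

This proves the first rate. The distance recursion of [FB] was not needed for it, but it also follows directly from Lemma 4.1.

**Proposition 4.1.** *Under Assumption 2.1, let $\theta^*$ be a fixed point of $\mathbb R^n$ with $J(\theta^*)\le J(\theta^{i+1})$ almost surely. Then*

$$\mathbb E\|\theta^{i+1}-\theta^*\|^2\le(1-\gamma\mu_i)\,\mathbb E\|\theta^i-\theta^*\|^2+(1+L\mu_i)\,\sigma^2\mu_i^2. \tag{7}$$

*Proof.* Let $z=\theta^i-\theta^*$. With $\lambda=\beta^i$, use (4) for the first inequality below, and the hypothesis and (3) for the second:

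$$-\langle q^i,z\rangle+\tfrac\gamma2\|z\|^2\le J_{\beta^i}(\theta^*)-J_{\beta^i}(\theta^i)\le-\tfrac{\mu_i}2\|q^i\|^2+\tfrac L2\sigma^2\mu_i^2 .$$

By (2), $\mathbb E_i\|z+d^i\|^2\le\|z\|^2-2\mu_i\langle q^i,z\rangle+\mu_i^2(\|q^i\|^2+\sigma^2)$. Substitute the bound on $-\langle q^i,z\rangle$. The terms in $\|q^i\|^2$ cancel, and taking expectations gives (7). □

**Remarks.** Removing domination from the rate is a real gain. If some iterate has full support, as under nondegenerate Gaussian noise, a fixed point that dominates it almost surely must minimize all the losses at once. In that case the hypothesis of [FB] excludes conflicting objectives, whereas Corollary 4.2 still bounds the distance to $\mathcal P$.

### 4.2 The Smooth Case

No convexity is assumed in this subsection.

**Theorem 4.2.** *Let $\mu_1\ge\dots\ge\mu_K$. Fix any one loss $J_j$ and put $D_j=\max_{k\le K+1}\mathbb EJ_j(\theta^k)-\mathbb EJ_j(\theta^{K+1})$. Then*

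$$\min_{i\le K}\mathbb E\|q^i\|^2\le\frac1K\sum_{i=1}^K\mathbb E\|q^i\|^2\le\frac{L\sigma^2}K\sum_{i=1}^K\frac{\mu_i}{2-L\mu_i}+\frac{2D_j}{K\mu_K}. \tag{8}$$

*Proof.* Put $h_i=\max_{k\le K+1}\mathbb EJ_j(\theta^k)-\mathbb EJ_j(\theta^i)\ge0$ and $\eta_0=\eta_1$. The $\eta_i$ are nonincreasing, because $\mu(1-L\mu/2)$ increases on $(0,1/L]$. Hence (3) with $\lambda=e_j$ gives

$$\mathbb E\|q^i\|^2-\frac{L\sigma^2\mu_i}{2-L\mu_i}\le\frac{h_{i+1}-h_i}{\eta_i}\le\frac{h_{i+1}}{\eta_i}-\frac{h_i}{\eta_{i-1}} .$$

The right side sums over $i\le K$ to at most $h_{K+1}/\eta_K\le2D_j/\mu_K$. □

**Remarks.** For $\mu_i=c/\sqrt i$ with $c\le1/L$, the bound (8) is at most

$$\frac{2cL\sigma^2+2D_j/c}{\sqrt K}.$$

Under the learning-rate rule of [FB], Corollary 4.1 gives $D_j=\mathbb E\{J_j(\theta^1)-J_j(\theta^{K+1})\}$. The second rate then follows as soon as one loss is bounded below, which the rate claim in [FB] also needs implicitly. If one loss is bounded, as a finite-horizon return with bounded rewards is, the rule can be dropped altogether.

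## 5 EVALUATION

### 5.1 Analytical Results

Each convergence result of [FB] is covered as follows.

| Result in [FB] | Here | Improvement |
|---|---|---|
| Theorem C.1 | Corollary 4.1 | No convexity, invertible Gram matrix or interior weights |
| Theorem C.2 | Proposition 4.1 | The only learning-rate condition is $\mu_i\le1/L$ |
| Corollary C.2 and rate $1/K$ | Corollary 4.2 | No dominating point is needed |
| Theorem C.3 and rate $1/\sqrt K$ | Theorem 4.2 | One $D_j\ge0$ replaces $\sum_jD_j$, and the average replaces the minimum |

The statements differ from the printed ones in five places. Appendix C refutes the printed version of each.

1. The norms in Eq. (27) of [FB] must be squared, as they are in its proof.
2. The modulus there must be $\min\{\gamma_f,\gamma_b\}$ rather than the maximum.
3. Its factor $1+L$ becomes $1+L\mu_i$, which implies the printed factor whenever $\mu_i\le1$.
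4. The last iterate in its Eq. (28) must be $\theta^{K+1}$ rather than $\theta^K$.
5. Its Corollary C.2 needs $\sum_i\mu_i=\infty$, and the rate $1/K$ needs a large enough constant $c$.

### 5.2 Comparison of the Proofs

The proof above omits four parts of the argument in [FB].

- The closed form of the weights is replaced by the sign of one derivative.
- The estimate for randomly weighted loss decrements (its Corollary C.1), and the distance computation built on it, are replaced by an infimum in (3).
- The bound in the smooth case no longer rests on a monotonicity theorem, since only one fixed loss is telescoped.
- The continuous-time discussion of the learning rate is replaced by a one-line induction.

Weights from different iterations are never compared. This is why no regularity of $\beta^i$ and no bound on the domain or the gradients is required.

## 6 CONCLUSION

The convergence theory of FB-MOAC follows from inequality (3) by three choices of the weight. A vertex of the simplex gives monotonicity and the $\mathcal O(1/\sqrt K)$ rate. The infimum over the simplex gives the $\mathcal O(1/K)$ rate. The actor's own weight gives the distance recursion.

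## REFERENCES

M. Amidzadeh and M. Di Francesco. FB-MOAC: A reinforcement learning algorithm for forward-backward Markov decision processes. *Transactions on Machine Learning Research*, 2025.

Anonymous [FB]. Multi-objective reinforcement learning for forward-backward Markov decision processes. Manuscript under double-blind review.

L. Chen. Improved convergence rates for stochastic multi-gradient descent which close the gap: A proof by AI. arXiv:2607.18174, 2026.

K. L. Chung. On a stochastic approximation method. *Annals of Mathematical Statistics*, 25:463–483, 1954.

J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *Comptes Rendus Mathématique*, 350:313–318, 2012.

J. Fliege and B. F. Svaiter. Steepest descent methods for multicriteria optimization. *Mathematical Methods of Operations Research*, 51:479–494, 2000.

J. Fliege, A. I. F. Vaz, and L. N. Vicente. Complexity of gradient descent for multiobjective optimization. *Optimization Methods and Software*, 34:949–959, 2019.

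S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23:2341–2368, 2013.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. In *ECML PKDD*, 2016.

S. Liu and L. N. Vicente. The stochastic multi-gradient algorithm for multi-objective optimization and its application to supervised machine learning. *Annals of Operations Research*, 2024. arXiv:1907.04472.

Q. Mercier, F. Poirion, and J.-A. Désidéri. A stochastic multiple gradient descent algorithm. *European Journal of Operational Research*, 271:808–817, 2018.

P. R. Sampaio. Complexity bounds for smooth multiobjective optimization. arXiv:2509.13550, 2025.

H. Tanabe, E. H. Fukuda, and N. Yamashita. Convergence rates analysis of a multiobjective proximal gradient method. *Optimization Letters*, 2023. arXiv:2010.08217.

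H. Tanabe, E. H. Fukuda, and N. Yamashita. New merit functions for multiobjective optimization and their properties. *Optimization*, 2024. arXiv:2010.09333.

G. Turinici. The convergence of the stochastic gradient descent (SGD): a self-contained proof. Technical report, 2021.

M. Xu et al. PSMGD: Periodic stochastic multi-gradient descent for fast multi-objective optimization. arXiv:2412.10961, 2024.

S. Zhou, W. Zhang, J. Jiang, W. Zhong, J. Gu, and W. Zhu. On the convergence of stochastic multi-objective gradient manipulation and beyond. In *NeurIPS*, 2022.

## SUPPLEMENTARY MATERIAL

## A RELATED WORK

**Deterministic multi-objective descent.** The inequality $\langle g,q\rangle\ge\|q\|^2$ is the standard property of the minimum-norm direction (Fliege & Svaiter, 2000; Désidéri, 2012). Fliege et al. (2019) and Tanabe et al. (2023) obtain deterministic rates by telescoping one objective and by a distance recursion toward a dominating point. Proposition 4.1 is a condensed form of the latter argument and of its stochastic version in [FB].

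**Merit functions.** By the minimax theorem, $U$ equals the merit function $\sup_y\min_j\{J_j(\theta)-J_j(y)\}$ of Tanabe et al. (2024), who also prove error bounds of the type (6). Our proof does not use this identity. The bound $U\le\|q\|^2/(2\gamma)$ is also known (Tanabe et al., 2023; Sampaio, 2025).

The closest result to (5) is Theorem 5.4 of Tanabe et al. (2023), which contracts this function in the noiseless setting. Their argument goes through a second, regularized merit function and uses the decrease of every objective at every step, which fails under noise. The step taken here is to write the function as an infimum over weights. Descent in expectation then suffices, since the expectation of an infimum is at most the infimum of the expectations. We do not know of an earlier use of this step for the iteration (1).

**Stochastic multi-gradient methods.** Mercier et al. (2018), Zhou et al. (2022), Liu & Vicente (2024), Xu et al. (2024) and Chen (2026) compute the weights from sampled gradients. They must control a bias that is absent from (1), so our results do not replace theirs. For the strongly convex rate, Liu & Vicente assume a bounded region and Lipschitz weights, while Xu et al. assume bounded objective values. Chen treats the nonconvex case by telescoping one objective, as in Theorem 4.2. FB-MOAC is also the subject of a journal article (Amidzadeh & Di Francesco, 2025). Our comparisons and corrections concern only the manuscript [FB].

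**Single-objective methods.** For $r=1$, Theorem 4.1 is the Polyak–Łojasiewicz analysis of stochastic gradient descent (Karimi et al., 2016), and Theorem 4.2 is a variant of the argument of Ghadimi & Lan (2013). The recursion in Corollary 4.2 goes back to Chung (1954). The proof of its part (b) follows Turinici (2021), as does [FB].

## B CONVERGENCE TO A SINGLE PARETO-OPTIMAL POINT

The following addition is not needed above. It shows that the iterates have a limit even when no dominating point exists.

**Corollary B.1.** *In Corollary 4.2(a), suppose that Assumptions 1 and 3 hold conditionally on the whole history $\theta^1,\dots,\theta^i$. Then there is a random $\theta^\infty$, almost surely Pareto optimal, with $\mathbb E\|\theta^K-\theta^\infty\|^2=\mathcal O(1/K)$.*

*Proof.* A gradient step of size $1/L$ lowers $J_\lambda$ by at least $\|\nabla J_\lambda\|^2/(2L)$. Hence $\|q^i\|^2\le2L\,(J_\lambda(\theta^i)-J_\lambda(\theta_\lambda))$ for every $\lambda$, and so $\mathbb E\|q^i\|^2\le2L\,\mathbb EU(\theta^i)\le2LC\mu_i$.

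The vectors $d^i+\mu_iq^i$ are martingale differences with second moments at most $\sigma^2\mu_i^2$. For $M>K$ it follows that

$$\big(\mathbb E\|\theta^M-\theta^K\|^2\big)^{1/2}\le\sqrt{2LC}\sum_{i\ge K}\mu_i^{3/2}+\sigma\Big(\sum_{i\ge K}\mu_i^2\Big)^{1/2}=\mathcal O(K^{-1/2}).$$

The iterates therefore converge in mean square at the stated rate. Since $U$ is continuous and $\mathbb EU(\theta^K)\to0$, we have $U(\theta^\infty)=0$ almost surely. By the second bound in (6), no point dominates $\theta^\infty$. □

## C EXAMPLES FOR THE CORRECTIONS

On $\mathbb R^2$, take the forward loss $J_1(x)=\frac12\|x\|^2$ and the backward loss $J_2(x)=\frac\kappa2\|x-(0,1)\|^2$ with $\kappa\ge1$. Then $\gamma_f=1$, $\gamma_b=L=\kappa$ and $\mathcal P=\{0\}\times[0,1]$. Start at $\theta^1=(1,0)$.

At any point $(t,0)$ with $t\ne0$, the two gradients are independent, $\beta=e_1$ and $q=(t,0)$. The origin dominates every such point. Each example satisfies the assumptions of Section 4, as well as the learning-rate rule and the domination hypothesis of [FB].

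**Example 1 (corrections 1 and 4):** Let $\kappa=\mu_1=1$, and add the noise $\pm(\frac14,0)$ to the forward gradient with equal probabilities. Then $\sigma^2=\frac1{16}$ and $\theta^2=\mp(\frac14,0)$. With $\theta^*=0$, the unsquared Eq. (27) of [FB] reads $\frac14\le\frac18$. With $K=1$, its Eq. (28) reads $1\le\frac1{16}$.

**Example 2 (correction 2):** Let $\kappa=4$, $\mu_1=\frac14$ and $\theta^*=0$, with exact gradients and arbitrarily small $\sigma$. Then $\|\theta^2-\theta^*\|^2=\frac9{16}$. With the larger modulus, the claimed bound is $\frac5{16}\sigma^2$.

**Example 3 (correction 3):** In Example 1, take instead $\theta^*=(0,\frac14)$, which dominates $\theta^1$ and $\theta^2$. Both sides of (7) equal $\frac18$, so (7) is attained. Now multiply the losses and the noise by $\epsilon\in(0,1)$, and take $\mu_1=1/\epsilon$. The iterates are unchanged, but the factor $1+L$ would give the bound $(1+\epsilon)/16<\frac18$.

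**Example 4 (correction 5):** Let $\kappa=1$ and $\sigma=0$, so that the rule of [FB] reduces to $\mu_i\le1$. For $\mu_i<1$, we have $\operatorname{dist}(\theta^K,\mathcal P)=\prod_{i<K}(1-\mu_i)$. This does not tend to zero if $\sum_i\mu_i<\infty$. For $\mu_i=c/i$ with $c<\frac12$, its square has order $K^{-2c}$, which is not $\mathcal O(1/K)$.
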